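# On the smoothed complexity of branch-and-bound for MESP and 0/1 D-Opt

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the size of branch-and-bound trees for maximum-entropy sampling (MESP) and 0/1 D-optimality (0/1 D-Opt), in which $s$ of $n$ points are selected. The instance and the branching rule are arbitrary, and only the lengths of the points are perturbed, by independent random factors of relative size $\sigma$. For every covariance matrix, under Laplace noise, the factorization bound gives a tree of expected size $n\,e^{O(s/\sigma)}$. For 0/1 D-Opt with $s$ proportional to $n$, bounded noise suffices, and the natural and NLP-Id bounds give expected size $n\,e^{O(d/\sigma)}$. Here $d=n-\operatorname{Tr}(C)$, where $C$ is the covariance matrix of the equivalent MESP instance, and $d$ is at most the number of regression parameters. Under Gap-ETH, no algorithm has an exponent of smaller order than $d/\sigma$. Finally, we show that five other bounds transferred from MESP need exponentially many nodes on instances where NLP-Id needs linearly many.

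## 1 Introduction

MESP asks for a principal submatrix of order $s$ with greatest determinant in a covariance matrix of order $n$. The 0/1 D-Opt problem asks for $s$ of $n$ design points in $\mathbb R^m$ whose information matrix has greatest determinant. Both problems are NP-hard, and both are solved in practice by branch-and-bound (B&B). Upper bounds for them are developed in order to keep the B&B tree small. We prove that some of these bounds do so on every instance after a random rescaling of the points, and we identify the parameters that control the size of the tree.

**Brief literature review.** B&B was introduced for D-optimality in [24] and for MESP in [13]; see [20] and [10] for later developments. The main convex relaxations for MESP give the NLP [4], BQP [1], linx [2] and factorization [14, 16] bounds. MESP is W[1]-hard with parameter $s$ (see [17]).

Our starting point is the work of Ponte, Fampa and Lee [21], continued in [3]. They show that the two problems are equivalent, transfer bounds and B&B subproblems between them, and identify the NLP-Id bound with the natural bound. They also observe numerically, and leave unexplained, that gaps shrink as the top of the spectrum is flattened, and that NLP-Id then overtakes bounds that are usually stronger.

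We are not aware of published guarantees on tree size for either problem that improve substantially on enumeration. The closest results concern fully random binary *linear* programs with few constraints, for which Dey, Dubey and Molinaro [8] and Borst, Dadush, Huiberts and Tiwari [6] obtain polynomial-size trees with good probability. We borrow from [8] the idea of counting nodes by reduced costs. Our setting is smoothed analysis [23], where the instance is chosen adversarially before being perturbed. Beier and Vöcking [5] and Röglin and Teng [22] bound the distance between the best few objective values of a binary problem under linear perturbations. We need estimates of that kind for exponentially many solutions.

**Organization and contributions.** In §2, we recall the problems and the maps between them, and we define the perturbations.

In §3, we bound the expected number of near-optimal solutions of an arbitrary set function. This turns any guarantee on gaps into a guarantee on tree size. In particular, B&B with the factorization bound solves every rescaled MESP instance in fixed-parameter expected time (Theorem 7).

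In §4, we prove the main result (Theorem 13). For the natural and NLP-Id bounds, the exponent $s$ can be replaced by an effective dimension $d$, which is small when most eigenvalues of the covariance matrix are close to the greatest one. This gives subexponential or polynomial trees for Gaussian-process models with decaying spectra, even at full rank.

In §5, we show that the exponent cannot be improved by changing the algorithm (Theorem 17), and that the result fails for five other transferred bounds (Theorem 18). So, for $s$ proportional to $n$, the noise level $d/n$ is a threshold. Well above it B&B is subexponential, and below a constant multiple of it no algorithm is, assuming Gap-ETH.

**Notation.** We let $N:=\{1,\dots,n\}$ and identify subsets of $N$ with their 0/1 indicator vectors. We write $\mathbf e$ for an all-one vector, $\operatorname{ldet}$ for $\log\det$, $t_+:=\max\{t,0\}$, and $\theta(S):=\sum_{i\in S}\theta_i$. For a nonnegative integer vector $\nu$, we let $|\nu|:=\sum_i\nu_i$. The greatest eigenvalue of $C$ is $\lambda_{\max}$, and its multiplicity is $\mu_{\max}$. For an event $\mathcal E$, we write $\mathbb E[Y;\mathcal E]:=\mathbb E[Y\mathbf 1_{\mathcal E}]$.

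## 2 The two problems and their random rescalings

**MESP.** For $C\succeq0$ of order $n$ and rank at least $s$, where $0<s<n$, the problem MESP$(C,s)$ is
$$z(C,s):=\max\{\operatorname{ldet}C_{S,S}: S\subset N,\ |S|=s\}.$$
Fixing variables leads, by deletion and Schur complementation, to another MESP instance plus a constant.

The following two bounds are maxima over $\{x\in[0,1]^n:\mathbf e^{\mathsf T}x=s\}$. The *NLP-Id bound* maximizes
$$\operatorname{ldet}\big(I+\operatorname{Diag}(x)^{1/2}(C/\lambda_{\max}-I)\operatorname{Diag}(x)^{1/2}\big)+s\log\lambda_{\max}.$$
The *factorization bound* $z_\Gamma(C,s)$ maximizes
$$\sum_{l\le i}\log\omega_l+(s-i)\log\Big(\frac1{s-i}\sum_{l>i}\omega_l\Big).$$
Here $\omega_1\ge\omega_2\ge\cdots$ are the eigenvalues of $C^{1/2}\operatorname{Diag}(x)C^{1/2}$, $\omega_0:=\infty$, and $0\le i<s$ is the unique index with $\omega_i>\frac1{s-i}\sum_{l>i}\omega_l\ge\omega_{i+1}$. Nikolov [16] (also see [14]) proved that
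$$z_\Gamma(C,s)\le z(C,s)+\log(s^s/s!)\le z(C,s)+s.\tag{1}$$

**0/1 D-Opt.** Let $A\in\mathbb R^{n\times m}$ have no zero rows, and let $B$ have $m$ columns. The problem D-Opt$(A,B,s)$ is
$$\max\{\operatorname{ldet}(A^{\mathsf T}\operatorname{Diag}(x)A+B^{\mathsf T}B):\mathbf e^{\mathsf T}x=s,\ x\in\{0,1\}^n\}.$$
We assume that its optimal value is finite. The instance is *pure* if $B=0$. Relaxing to $x\in[0,1]^n$ gives the *natural bound*.

**Transferring bounds.** The map $\mathcal M$ of [21] takes D-Opt$(A,B,s)$ to MESP$(C,n-s)$, where
$$C:=I-A(A^{\mathsf T}A+B^{\mathsf T}B)^{-1}A^{\mathsf T}.$$
An *$\mathcal M$-induced bound* is a bound for the image, plus $\operatorname{ldet}(A^{\mathsf T}A+B^{\mathsf T}B)$. We use three facts from [21].

- **(F1)** The value of $S$ in D-Opt$(A,B,s)$ equals the value of $N\setminus S$ in the image, plus that constant. Moreover, $\mathcal M$ commutes with fixing variables [21, Thm. 11 and §4.1].
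- **(F2)** The $\mathcal M$-induced NLP-Id bound is at most the natural bound [21, §3.3.3].
- **(F3)** A map $\mathcal D$ takes any MESP$(C,s)$ to an instance D-Opt$(A,B,n-s)$ with $AA^{\mathsf T}=I-C/\lambda_{\max}$, and $\mathcal M$ takes this instance to MESP$(C/\lambda_{\max},s)$ [21, §2].

**Definition 1.** The *effective dimension* of D-Opt$(A,B,s)$ is
$$d(A,B):=\operatorname{Tr}\big(A(A^{\mathsf T}A+B^{\mathsf T}B)^{-1}A^{\mathsf T}\big)=n-\operatorname{Tr}(C).$$

We have $d(A,B)=m-\operatorname{Tr}\big(B(A^{\mathsf T}A+B^{\mathsf T}B)^{-1}B^{\mathsf T}\big)$. So $d(A,B)$ is at most $m$, and it is nondecreasing in $A^{\mathsf T}A$. For the image of MESP$(C,s)$ under $\mathcal D$, it equals $\sum_i(1-\lambda_i(C)/\lambda_{\max})\le n-\mu_{\max}$.

**B&B trees.** A node is *branched* by fixing one of its free variables to 0 and to 1. Given an instance and a bounding method, let $T$ be the greatest number of branched nodes in a tree in which every branched node has bound at least the optimal value.

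Best-bound-first search builds such a tree, whatever the branching rule. Indeed, until the incumbent is optimal, some open node has bound at least the optimal value, and afterwards all nodes with smaller bounds are fathomed. So this search visits at most $2T+1$ nodes.

The nodes whose fixings agree with a given 0/1 vector lie on one path. Therefore, if every branched node agrees with some member of a family $\mathcal F\subset\{0,1\}^n$, then
$$T\le n|\mathcal F|.\tag{2}$$

Without perturbation, small dimension does not help, as the following example in the style of [12] shows.

**Example 2.** Let $s$ be odd, let $B=0$, and let $A$ consist of $s$ copies of each of the rows $(1,0)$ and $(0,1)$. The optimal value is $\log((s^2-1)/4)$, but every node of depth at most $(s-1)/2$ has natural bound $\log(s^2/4)$. So every tree has at least $2^{(s-1)/2}$ nodes.

**Rescaling.** For $\theta\in\mathbb R^n$, let $D_\theta:=\operatorname{Diag}(e^{\theta_1/2},\dots,e^{\theta_n/2})$. In §3 we replace $C$ by $D_\theta CD_\theta$, which preserves all correlations. In §4 we replace $A$ by $A_\theta:=D_\theta A$, which preserves the directions of all design points. By monotonicity,
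$$d(A_\theta,B)\le d(\sqrt e\,A,B)\le e\,d(A,B)\quad\text{if }\|\theta\|_\infty\le1.\tag{3}$$

**Definition 3.** For a density $\psi$ and $w>0$, let $\psi^{[w]}(t):=\sup_{|u|\le w}\psi(t+u)$. For $\varphi\ge1$, we call $\theta$ *$\varphi$-smooth* if its components are independent and their densities $\psi_i$ satisfy
$$\int\big(e^{-\varphi w}\psi_i^{[w]}-\psi_i\big)_+\le\varphi w\,s/n\qquad\text{for all }w>0.$$

**Example 4.** Let $0<\sigma\le1$.

- The Laplace density $e^{-|t|/\sigma}/(2\sigma)$ admits $\varphi=1/\sigma$, because the integrand vanishes.
- A unimodal density with maximum $\rho$ admits $\varphi=\max\{1,2\rho n/s\}$, because $\int\psi^{[w]}\le1+2\rho w$. So the uniform density on $[-\sigma,\sigma]$ admits $\varphi=n/(\sigma s)$.
- The centered normal density with variance $\sigma^2$ admits $\varphi=\sqrt{2\log(en/s)}/\sigma$. With $r:=\varphi\sigma^2$, the integrand vanishes for $|t|\le r$, and elsewhere it is at most $\psi(\max\{|t|-w,r\})-\psi(t)$. The integral is thus at most $2w\psi(r)\le\varphi ws/n$.

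Integrating the inequality $\psi_i^{[w]}(t)\ge\psi_i(t-w)$ over $t>b+w$, we see that a $\varphi$-smooth vector satisfies
$$\Pr(\theta_i>b+w)\ge e^{-\varphi w}\Pr(\theta_i>b)-\varphi w\,s/n\qquad(b\in\mathbb R,\ w>0).\tag{4}$$

## 3 B&B for arbitrary MESP instances

Replacing $C$ by $D_\theta CD_\theta$ adds $\theta(S)$ to the value of $S$. The next two lemmas use nothing else about MESP. Let $f$ be any function from the $s$-subsets of $N$ to $\mathbb R\cup\{-\infty\}$, not identically $-\infty$. For $\Delta\ge0$, let
$$f_\theta(S):=f(S)+\theta(S),\qquad\mathcal F_\Delta:=\{S:f_\theta(S)\ge\max f_\theta-\Delta\}.$$

**Lemma 5.** *If the $\theta_i$ are independent with densities at most $\rho$, then $\mathbb E|\mathcal F_\Delta|\le\exp(4\sqrt{\rho n\Delta})$.*

*Proof.* A family *shatters* $J\subset N$ if every subset of $J$ is the intersection of $J$ with a member of the family. By Pajor's form of the Sauer–Shelah lemma [18], every family $\mathcal F$ shatters at least $|\mathcal F|$ sets.

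Fix $J$ with $|J|=j$, and condition on $\theta_{N\setminus J}$. For $U\subset J$, the number
$$g(U):=\max\{f(S)+\theta(S\setminus J):S\cap J=U\}$$
does not depend on $\theta_J$. If $\mathcal F_\Delta$ shatters $J$, then for every $U\subset J$,
$$|g(U)+\theta(U)-g(J\setminus U)-\theta(J\setminus U)|\le\Delta.$$
If this holds for both $\theta_J$ and $\theta'_J$, then taking $U=\{i\in J:\theta_i>\theta_i'\}$ gives $\|\theta_J-\theta'_J\|_1\le2\Delta$. Hence the vectors $\theta_J$ for which $J$ is shattered lie in an $\ell_1$-ball of volume $(4\Delta)^j/j!$. Summing over $J$,
$$\mathbb E|\mathcal F_\Delta|\le\sum_{j\ge0}\frac{(4\rho n\Delta)^j}{(j!)^2}\le\exp(4\sqrt{\rho n\Delta}).\qquad\square$$

For $\varphi$-smooth perturbations, we can remove $n$ from the estimate.

**Lemma 6.** *If $\theta$ is $\varphi$-smooth, then $\mathbb E|\mathcal F_\Delta|\le\exp(6s+3\varphi\Delta)$.*

*Proof.* Let $\operatorname{opt}(\theta)$ be the lexicographically first maximizer of $f_\theta$. Let $w:=1/\varphi$ and $R:=s+\varphi\Delta$.

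Given $S\in\mathcal F_\Delta$, we raise the perturbation of each element of $S$ until that element appears in an optimal solution. Precisely, put $\theta^0:=\theta$ and $U_0:=S\setminus\operatorname{opt}(\theta^0)$. While $U_{k-1}\ne\emptyset$, put
$$\theta^k:=\theta^{k-1}+w\mathbf 1_{U_{k-1}},\qquad U_k:=U_{k-1}\setminus\operatorname{opt}(\theta^k).$$
In step $k$, the value of $S$ rises by $w|U_{k-1}|$, and the optimal value rises by at most $w(|U_{k-1}|-|U_k|)$. The difference between the two is initially at most $\Delta$ and is never negative. So $\sum_{k\ge1}|U_k|\le\varphi\Delta$, and the process stops. Let $\nu_i$ be the number of times that $i$ is raised, and let $\zeta:=\theta+w\nu$ be the final vector. Then $|\nu|=\sum_{k\ge0}|U_k|\le R$.

Next, we count the pairs $(S,\nu)$ that can lead to a given $\zeta$. The sets $J_k:=\{i\in S:\nu_i=k\}$ satisfy
$$J_k\subset\operatorname{opt}(\theta^k),\qquad\theta^k=\zeta-w(\nu-k\mathbf e)_+.$$
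The vector $\theta^k$ is determined by $\zeta$ and the sets $J_l$ with $l>k$. So if we choose the sets in order of decreasing $k$, each is a subset of a known $s$-set. The sum of $e^{-|\nu|}$ over the possible pairs is therefore at most $\prod_{k\ge0}(1+e^{-k})^s\le e^{2s}$. Hence there are at most $e^{R+2s}$ pairs.

Finally, let
$$\hat\psi_i:=\psi_i+\sum_{k\ge1}e^{-k}\big(e^{-k}\psi_i^{[kw]}-\psi_i\big)_+.$$
Then $\int\hat\psi_i\le1+(s/n)\sum_kke^{-k}\le1+s/n$, and $\psi_i(\zeta_i-w\nu_i)\le e^{2\nu_i}\hat\psi_i(\zeta_i)$. For each pair $(S,\nu)$, we change variables from $\theta$ to $\zeta$. Summing over the pairs gives
$$\mathbb E|\mathcal F_\Delta|\le e^{R+2s}\,e^{2R}\int\prod_i\hat\psi_i(\zeta_i)\,d\zeta\le e^{3R+3s}.\qquad\square$$

**Theorem 7.** *Consider an arbitrary instance MESP$(C,s)$, and apply B&B with any upper bound to MESP$(D_\theta CD_\theta,s)$. Let $\mathcal E_\Delta$ be the event that the bound of every subproblem is at most its optimal value plus $\Delta$.*

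1. *If the $\theta_i$ are independent with densities at most $\rho$, then $\mathbb E[T;\mathcal E_\Delta]\le n\exp(4\sqrt{\rho n\Delta})$.*
2. *If $\theta$ is $\varphi$-smooth, then $\mathbb E[T;\mathcal E_\Delta]\le n\exp(6s+3\varphi\Delta)$.*
3. *If $\theta$ is $\varphi$-smooth and the factorization bound is used, then $\mathbb E[T]\le n\,e^{9\varphi s}$.*

*Proof.* On $\mathcal E_\Delta$, a node whose bound is at least the optimal value contains a member of $\mathcal F_\Delta$. So Items 1 and 2 follow from (2) and Lemmas 5 and 6. Every subproblem is a MESP instance that selects at most $s$ indices. By (1), the event $\mathcal E_s$ is therefore certain for the factorization bound, and Item 3 follows. $\square$

**Remark 8.** By Item 2, it suffices to compute the factorization bound to within an additive constant. For Laplace noise, we thus obtain an exact algorithm with expected running time $e^{O(s/\sigma)}$ times a polynomial. For normal noise, the exponent in Item 3 is at most $\log(en)+O(s^2/\sigma^2)$, so the algorithm is again fixed-parameter. Item 3 improves on enumeration when $\varphi$ is small compared with $\log(n/s)$. The next section treats large $s$.

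## 4 B&B with the natural and NLP-Id bounds

Throughout this section, the instance is D-Opt$(A_\theta,B,s)$, and the bound at each node is at most the natural bound. By (F1) and (F2), this covers B&B with NLP-Id on the image of the instance under $\mathcal M$.

Let $\bar a_i^{\mathsf T}$ and $a_i^{\mathsf T}=e^{\theta_i/2}\bar a_i^{\mathsf T}$ be the rows of $A$ and $A_\theta$, and put
$$M(x):=B^{\mathsf T}B+\sum_ix_ia_ia_i^{\mathsf T},\qquad f(x):=\operatorname{ldet}M(x).$$
The family $\mathcal S$ of $s$-sets with $M(S)\succ0$ does not depend on $\theta$. For $S\in\mathcal S$, define
$$\ell_{ij}:=a_i^{\mathsf T}M(S)^{-1}a_j,\qquad\ell_i:=\ell_{ii},\qquad\tau:=\min_{i\in S}\ell_i,\qquad y_i:=\log(\ell_i/\tau).$$
We call $\ell_i$ the *leverage* of $i$. By concavity of $f$, every $x\in[0,1]^n$ with $\mathbf e^{\mathsf T}x=s$ satisfies
$$f(x)\le f(S)+\sum_i(\ell_i-\tau)\big(x_i-\mathbf 1_S(i)\big).\tag{5}$$
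Also,
$$s\tau\le\sum_{i\in S}\ell_i=d\big((A_\theta)_{S\cdot},B\big)\le d(A_\theta,B).\tag{6}$$

We first show that the tree is small unless many leverages at an optimal solution are close to $\tau$. We then bound exponential moments of the number of such leverages, separately outside and inside the solution.

### 4.1 From leverages to tree size

For $\varepsilon>0$, let
$$t_i:=\frac{|\ell_i-\tau|}{\varepsilon\tau},\qquad X:=\sum_{i\in N}e^{-t_i}.$$

**Lemma 9.** *Suppose that $S$ is optimal and $\tau\le\varepsilon\le1/2$. Then $y_j\le2\varepsilon$ for all $j\notin S$, the natural bound exceeds $f(S)$ by at most $30\varepsilon^2X$, and $T\le n\,e^{31X}$.*

*Proof.* Exchanging $i\in S$ for $j\notin S$ multiplies the determinant by $(1-\ell_i)(1+\ell_j)+\ell_{ij}^2$ (see [11]). By optimality, this factor is at most 1. Choosing $i$ with $\ell_i=\tau$ gives $\ell_j\le\tau/(1-\tau)$, and so $y_j\le2\varepsilon$.

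Write $h:=x-\mathbf 1_S$ in (5). The $i$-th summand equals $-\varepsilon\tau t_i|h_i|$, except when $i\notin S$ and $\ell_i>\tau$, where the sign is reversed. In that case $t_i\le2$, so $2t_i\le4e^2e^{-t_i}\le30e^{-t_i}$. Therefore
$$f(x)\le f(S)+\varepsilon\tau\Big(30X-\sum_it_i|h_i|\Big).$$
This gives the claim about the natural bound.

At a branched node, let $U$ be the set of variables fixed differently from $\mathbf 1_S$. The relaxation at the node contains a point $x$ with $f(x)\ge f(S)$, so $\sum_{i\in U}t_i\le30X$. The number of sets $U$ with this property is at most
$$e^{30X}\prod_i(1+e^{-t_i})\le e^{31X}.$$
The node agrees with $S\triangle U$, and the result follows from (2). $\square$

### 4.2 Summing over candidate solutions

From now on, $\theta$ is $\varphi$-smooth. For $j\notin S$ we have $y_j=\theta_j-b_j$, where
$$b_j=b_j(S,\theta_S):=\log\tau-\log\big(\bar a_j^{\mathsf T}M(S)^{-1}\bar a_j\big)$$
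depends only on $S$ and $\theta_S$. For $W>0$, let
$$H_j^W(b):=1-e^{-\varphi W}\Pr(\theta_j>b)+\varphi Ws/n.$$
By (4), we have
$$\Pr(\theta_j\le b+W)\le H_j^W(b).\tag{7}$$
The next lemma lets us sum over all candidates for the optimal solution at a cost much smaller than $\binom ns$. Its proof deletes rows at random, in the spirit of [7].

**Lemma 10.** *For every $W>0$,*
$$\sum_{S\in\mathcal S}\int_{\mathbb R^S}\prod_{i\in S}\psi_i^{[W]}(\theta_i)\prod_{j\notin S}H_j^W\big(b_j(S,\theta_S)\big)\,d\theta_S\le e^{4\varphi Ws}.$$

*Proof.* We allow $\theta_i=-\infty$, which means that $a_i=0$. Let $\mu_i$ be the measure on $[-\infty,\infty)$ that has an atom of mass $1-e^{-\varphi W}+\varphi Ws/n$ at $-\infty$, and density
$$e^{-\varphi W}\max\{\psi_i,\ e^{-\varphi W}\psi_i^{[W]}\}$$
on $\mathbb R$. By Definition 3, its total mass is at most $1+2\varphi Ws/n$. Its density is at least $e^{-2\varphi W}\psi_i^{[W]}$, and $\mu_i([-\infty,b))\ge H_i^W(b)$.

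Let $\mu$ be the product of these measures. The summand for $S$ is at most $e^{2\varphi Ws}\mu(E_S)$, where
$$E_S:=\{\theta:\ \theta_S\in\mathbb R^S,\ \theta_j<b_j(S,\theta_S)\text{ for all }j\notin S\}.$$
On $E_S$ we have $\ell_j<\tau\le\ell_i$ for $j\notin S$ and $i\in S$. By (5), $S$ is then the unique optimal solution. So the sets $E_S$ are disjoint, and
$$\sum_S\mu(E_S)\le(1+2\varphi Ws/n)^n\le e^{2\varphi Ws}.\qquad\square$$

In the expectations below, $S$ is the lexicographically first optimal solution, and $\mathcal G$ is the event $\{\tau\le\varepsilon\}$. By Lemma 9, an expectation over $\mathcal G$ is at most the sum, over all fixed $S\in\mathcal S$, of the corresponding expectation over the event
$$\tau\le\varepsilon,\qquad\theta_j\le b_j+2\varepsilon\ \text{ for all }j\notin S.\tag{8}$$

### 4.3 Leverages outside the solution

**Lemma 11.** *There is an absolute constant $c_1$ such that, if $c_1\varphi\varepsilon\le1$, then*
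$$\mathbb E\Big[\exp\Big(62\sum_{j\notin S}e^{y_j/(2\varepsilon)}\Big);\mathcal G\Big]\le e^{4c_1\varphi\varepsilon s}.$$

*Proof.* Let $\Lambda:=e^{62e}$, $c_1:=16\Lambda+4$ and $W:=c_1\varepsilon$. Fix $S$ and $\theta_S$. The expectation over (8) then factors over $j\notin S$. For one such $j$, write $b:=b_j$, $b':=b+2\varepsilon$ and $q:=\Pr(\theta_j>b)$.

By convexity, $e^{62ev}\le1+\Lambda v$ for $v\in[0,1]$. We apply this with $v=e^{-(b'-\theta_j)/(2\varepsilon)}$. The factor for $j$ is then at most
$$\Pr(\theta_j\le b')+\Lambda\int_0^\infty\Pr(b'-u<\theta_j\le b')\,e^{-u/(2\varepsilon)}\frac{du}{2\varepsilon}.$$
From (4), we get
$$\Pr(\theta_j\le b')\le1-q+2\varphi\varepsilon(q+s/n),\qquad\Pr(b'-u<\theta_j\le b')\le\varphi u\,e^{\varphi u}(q+s/n).$$
As $\varphi\le1/(4\varepsilon)$, the integral is at most $8\varphi\varepsilon(q+s/n)$. So the factor is at most $1-q+\frac12\varphi W(q+s/n)$. Because $\varphi W\le1$, we have $1-e^{-\varphi W}\ge\varphi W/2$, and so the factor is at most $H_j^W(b)$. The result follows from Lemma 10. $\square$

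### 4.4 Leverages inside the solution

The rows in $S$ are harder to handle, because rescaling them changes $M(S)$. A group of rows that alone spans a subspace can be scaled by a common factor without changing any leverage in $S$. We avoid this by moving only groups that account for at most half of the leverage of each of their members.

For $w>0$, let $Z(w):=|\{i\in S:y_i\le w\}|$.

**Lemma 12.** *There is an absolute constant $c_2$ such that, if $1/s\le\varepsilon\le1/8$ and $w\ge\varepsilon$, then*
$$\mathbb E\big[e^{62Z(w)};\mathcal G\big]\le e^{c_2\varphi ws}.$$

*Proof.* For $w>1/2$, this follows from $Z(w)\le s$. So assume that $w\le1/2$. Fix $S$ and $\theta_S$. Call $J\subset S$ *light* if every $i\in J$ satisfies
$$y_i\le w\qquad\text{and}\qquad\sum_{l\in J}\ell_{il}^2\le\ell_i/2.$$
Subsets of light sets are light.

*Step 1: if $\tau\le\varepsilon$, then some light set has at least $Z(w)/4$ elements.* Because $\sum_{l\in S}a_la_l^{\mathsf T}\preceq M(S)$, we have $\sum_{l\in S}\ell_{il}^2\le\ell_i$. Partition $\{i\in S:y_i\le w\}$ into four classes so as to minimize the sum of $\ell_{il}^2$ over pairs $i\ne l$ in a common class. Moving $i$ to another class cannot decrease this sum. So the other members of the class of $i$ contribute at most $\ell_i/4$ to $\sum_l\ell_{il}^2$. Also $\ell_{ii}^2\le\ell_i/4$, because $\ell_i\le\varepsilon e^{1/2}\le1/4$. Thus all four classes are light.

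Fix an integer $L$ with $1+L/e\ge e^{248}$. Call $\nu\in\{0,\dots,L\}^S$ *admissible at $\theta_S$* if its support is light at $\theta_S$. By Step 1, whenever $\tau\le\varepsilon$,
$$e^{62Z(w)}\le(1+L/e)^{Z(w)/4}\le\sum_{\nu\text{ admissible}}e^{-|\nu|/L}.\tag{9}$$

*Step 2: for each $\zeta\in\mathbb R^S$, the vectors $\nu$ that are admissible at $\zeta+4w\nu$ have distinct sums $|\nu|$.* Let $\nu$ and $\nu'$ be two such vectors. Unprimed quantities refer to $\zeta+4w\nu$, and primed quantities refer to $\zeta+4w\nu'$. We claim that if $\nu-\nu'$ has a positive component, then $\tau'<\tau$.

Choose $i$ to maximize $\nu_i-\nu_i'$, and put $g:=e^{-4w(\nu_i-\nu_i')}\le e^{-4w}$. Let $J$ be the support of $\nu$; it contains $i$. In passing to the primed instance, only terms $a_la_l^{\mathsf T}$ with $l\in J$ can shrink, and each is multiplied by at least $g$. With $M:=M(S)$, we therefore have
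$$M'\succeq M^{1/2}\big(I-(1-g)P\big)M^{1/2},\qquad P:=M^{-1/2}\Big(\sum_{l\in J}a_la_l^{\mathsf T}\Big)M^{-1/2}.$$
The eigenvalues of $P$ lie in $[0,1]$, so convexity gives $(I-(1-g)P)^{-1}\preceq I+(1/g-1)P$. As $J$ is light,
$$\tau'\le\ell_i'=g\,a_i^{\mathsf T}(M')^{-1}a_i\le g\ell_i+(1-g)\sum_{l\in J}\ell_{il}^2\le\frac{1+g}2\,\ell_i\le\frac{1+e^{-4w}}2\,e^w\tau.$$
Finally, $(1+e^{-4w})/2=e^{-2w}\cosh(2w)<e^{-2w+2w^2}\le e^{-w}$. This proves the claim.

If $\nu\ne\nu'$ had equal sums, then $\nu-\nu'$ would have components of both signs. The claim would give both $\tau'<\tau$ and $\tau<\tau'$, which is impossible.

*Step 3: change of variables.* By (8) and (9), the expectation in the lemma is at most
$$\sum_{S\in\mathcal S}\sum_\nu e^{-|\nu|/L}\int\mathbf 1\{\nu\text{ admissible at }\theta_S\}\prod_{i\in S}\psi_i(\theta_i)\prod_{j\notin S}\Pr\big(\theta_j\le b_j(S,\theta_S)+2\varepsilon\big)\,d\theta_S.$$
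Substitute $\theta_S=\zeta+4w\nu$, and put $W:=(8L+2)w$. Then $\psi_i(\theta_i)\le\psi_i^{[W]}(\zeta_i)$.

Passing from $\zeta$ to $\theta_S$ multiplies each term of $M(S)$ by a factor in $[1,e^{4wL}]$. So each of the two terms defining $b_j$ rises by at most $4wL$, and
$$b_j(S,\theta_S)+2\varepsilon\le b_j(S,\zeta)+W.$$
By (7), the factor for $j$ is at most $H_j^W(b_j(S,\zeta))$.

These upper estimates do not involve $\nu$. By Step 2, for fixed $S$ and $\zeta$, the remaining sum over $\nu$ is at most $\sum_{k\ge0}e^{-k/L}\le L+1$. Lemma 10 now bounds the whole expression by $(L+1)e^{4\varphi Ws}$. As $\varphi ws\ge1$, the result follows. $\square$

### 4.5 The size of the tree

**Theorem 13.** *There is an absolute constant $c$ with the following property. Consider an arbitrary instance D-Opt$(A,B,s)$, a $\varphi$-smooth $\theta$, and a number $d\ge1$ such that*
$$s\ge c\,d\,\big(\varphi+\log(n/s)\big).\tag{10}$$
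*Let $\mathcal E$ be the event $\{d(A_\theta,B)\le d\}$, which is certain if $d=m$. Then B&B on D-Opt$(A_\theta,B,s)$, with the natural bound or the $\mathcal M$-induced NLP-Id bound, satisfies*
$$\mathbb E[T;\mathcal E]\le n\,e^{c\varphi d},\qquad\mathbb E[\text{root bound}-\text{optimal value};\mathcal E]\le c\,\varphi\,d^3/s^2.$$

*Proof.* Put $\varepsilon:=d/s$. By (6), we have $\mathcal E\subset\mathcal G$. For $c$ large enough, (10) implies the hypotheses of Lemmas 9, 11 and 12, and also $\log(n/s)\le1/(4\varepsilon)$.

For $i\in S$, we have $t_i\ge y_i/\varepsilon$. For $j\notin S$ with $y_j<0$, we have $t_j\ge\min\{|y_j|,1\}/(2\varepsilon)$. Hence
$$X\le X_{\rm in}+X_{\rm out}+n\,e^{-1/(2\varepsilon)},\qquad X_{\rm in}:=\sum_{i\in S}e^{-y_i/\varepsilon},\quad X_{\rm out}:=\sum_{j\notin S}e^{y_j/(2\varepsilon)}.$$
The last term in the bound on $X$ is at most $s\,e^{-1/(4\varepsilon)}\le4d$. Lemma 11 gives $\mathbb E[e^{62X_{\rm out}};\mathcal G]\le e^{4c_1\varphi d}$.

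For integers $r\ge1$, let $p_r:=(e-1)e^{-r}$. These weights sum to 1, and $\sum_rrp_r\le2$. For $y\ge0$, we have $e^{-y/\varepsilon}\le\sum_{r:\,r\varepsilon\ge y}p_r$. Thus $X_{\rm in}\le\sum_rp_rZ(r\varepsilon)$. Hölder's inequality and Lemma 12 give
$$\mathbb E\big[e^{62X_{\rm in}};\mathcal G\big]\le\prod_r\mathbb E\big[e^{62Z(r\varepsilon)};\mathcal G\big]^{p_r}\le e^{2c_2\varphi d}.$$
By the Cauchy–Schwarz inequality, $\mathbb E[e^{31X};\mathcal G]\le e^{O(\varphi d)}$. By Jensen's inequality,
$$\mathbb E[X;\mathcal G]\le\log\big(1+\mathbb E[e^X;\mathcal G]\big)=O(\varphi d).$$
Both statements now follow from Lemma 9. $\square$

The constant $c$ given by this proof is very large, and we have not tried to reduce it. If (10) fails, then (2), applied to all feasible solutions, still gives
$$T\le n\binom ns\le n\exp\big(c\,d\,(\varphi+\log(n/s))\log(en/s)\big).\tag{11}$$

**Corollary 14.** *Let $\alpha>0$ and $0<\sigma\le1$, and let $\theta$ be uniform on $[-\sigma,\sigma]^n$. For every instance D-Opt$(A,B,s)$ with $s\ge\alpha n$, both bounds of Theorem 13 give*
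$$\mathbb E[T]\le n\exp\big(c_\alpha\max\{1,d(A,B)\}/\sigma\big),$$
*where $c_\alpha$ depends only on $\alpha$.*

*Proof.* Take $\varphi=n/(\sigma s)\le1/(\alpha\sigma)$ and $d=e\max\{1,d(A,B)\}$. By (3), the event $\mathcal E$ is certain. Apply Theorem 13 if (10) holds, and (11) otherwise. $\square$

Next, we transfer this result to MESP, at both ends of the spectrum.

**Corollary 15.** *Let $\alpha$, $\sigma$ and $\theta$ be as in Corollary 14.*

1. *Let $C$ have $\lambda_{\max}=1$ and all diagonal entries less than 1, and let $s\le(1-\alpha)n$. Obtain MESP$(C_\theta,s)$ from MESP$(C,s)$ by applying $\mathcal D$, rescaling the rows, and applying $\mathcal M$; so $C_0=C$. Then B&B with NLP-Id on MESP$(C_\theta,s)$ has*
$$\mathbb E[T]\le n\exp\big(c_\alpha\max\{1,n-\operatorname{Tr}(C)\}/\sigma\big)\le n\exp\big(c_\alpha(n-\mu_{\max})/\sigma\big).$$
2. *Let $K\succeq0$ have positive diagonal, and let $s\ge\alpha n$. Solve MESP$(I+D_\theta KD_\theta,s)$ by applying B&B with NLP-Id to the complementary instance MESP$((I+D_\theta KD_\theta)^{-1},n-s)$. Then*
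$$\mathbb E[T]\le n\exp\big(c_\alpha\max\{1,\operatorname{Tr}(K(I+K)^{-1})\}/\sigma\big).$$

*Proof.* Item 1 follows from (F1)–(F3) and Corollary 14. For Item 2, take $A=K^{1/2}$ and $B=I$. Then $d(A,B)=\operatorname{Tr}(K(I+K)^{-1})$. By the Woodbury identity, $\mathcal M$ takes D-Opt$(A_\theta,I,s)$ to the complementary instance, so Corollary 14 applies. $\square$

**Remark 16.** Item 2 describes noisy observations of a Gaussian process with covariance $K$, where the sensor gains are slightly uncertain. Fix $\sigma$. If $\lambda_j(K)=O(nj^{-p})$ with $p>1$, then the effective dimension is $O(n^{1/p})$, and the expected tree size is $\exp(O(n^{1/p}))$. If $\lambda_j(K)=O(ne^{-\beta j})$ with $\beta>0$, then the effective dimension is $O(\log n)$, and the expected tree size is polynomial.

Item 1 bears on the experiments of [21, §5.3]. Increasing $\mu_{\max}$ for a projection matrix decreases $\sum_i(1-\lambda_i/\lambda_{\max})$, and so does lowering the greatest eigenvalues to a common level. This quantity controls both the gap and the tree size in Theorem 13.

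## 5 Other algorithms and other transferred bounds

### 5.1 The exponent cannot be improved

The randomized Gap-ETH [9, 15] asserts that randomized algorithms need exponential time to distinguish satisfiable sparse 3-CNF formulas from those in which a constant fraction of the clauses must fail. Reducing to bounded occurrence [19] and passing to the conflict graph of literal occurrences are both linear-size reductions. They give the following consequence.

There are constants $g,\delta,\beta>0$ such that, for graphs with $n=3s$ vertices and maximum degree at most $g$, no randomized algorithm running in time $O(2^{\beta n})$ distinguishes between these two cases:

- the graph has an independent set of size $s$;
- every $s$-set spans at least $\delta s$ edges.

**Theorem 17.** *Assume the randomized Gap-ETH. There are constants $c_0,\beta_0>0$ with the following property. Let $\kappa=\kappa(n)\in(0,1]$ be rational and computable in polynomial time, and let $\theta$ be uniform on $[-\sigma,\sigma]^n$ with $\sigma=c_0\kappa$. Then no algorithm solves D-Opt$(A_\theta,I,n/3)$ in expected time $O(2^{\beta_0n})$ for every $A$ with $d(A,I)\le\kappa n$.*

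For these instances $d(A,I)/\sigma\le n/c_0$. So no algorithm achieves the conclusion of Corollary 14 with an exponent $o(d/\sigma)$.

*Proof.* Let $G$ be the adjacency matrix of a graph as above. Choose $A$ with $AA^{\mathsf T}=\kappa(I+G/(2g))$, so that $d(A,I)\le\operatorname{Tr}(AA^{\mathsf T})=\kappa n$. Let $c_0:=\delta/(800g^2)$, and put
$$q_i:=\frac{\kappa e^{\theta_i}}{1+\kappa e^{\theta_i}}\in[\kappa/4,1],\qquad R_{ij}:=\frac{G_{ij}\sqrt{q_iq_j}}{2g}.$$
The objective value of $S$ is
$$\sum_{i\in S}\log(1+\kappa e^{\theta_i})+\operatorname{ldet}(I+R_{S,S}).$$
The first term varies by at most $6\sigma\kappa s$ over all $s$-sets. The second term vanishes if $S$ is independent.

We have $\|R\|_2\le1/2$ and $\operatorname{Tr}(R_{S,S})=0$. Also, $\log(1+v)\le v-v^2/4$ for $|v|\le1/2$. So if $S$ spans at least $\delta s$ edges, then
$$\operatorname{ldet}(I+R_{S,S})\le-\tfrac14\|R_{S,S}\|_F^2\le-\frac{\delta\kappa^2s}{128g^2}<-6\sigma\kappa s.$$
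Thus, for every value of $\theta$, an optimal solution spans fewer than $\delta s$ edges exactly in the first of the two cases. The slack in the last inequality lets us round the data to polynomially many bits. By Markov's inequality, an algorithm with expected time $O(2^{\beta n/2})$ would distinguish the two cases in time $O(2^{\beta n})$, with error probability at most $1/3$. $\square$

### 5.2 The choice of the transferred bound

We recall the remaining basic bounds for MESP$(C,t)$; see [21, §3.1]. The *spectral* and *diagonal* bounds are the sums of the logarithms of the $t$ greatest eigenvalues and of the $t$ greatest diagonal entries. For $\gamma>0$, the *linx* and *BQP* bounds maximize, respectively,
$$\tfrac12\big(\operatorname{ldet}(\gamma C\operatorname{Diag}(x)C+\operatorname{Diag}(\mathbf e-x))-t\log\gamma\big)\quad\text{and}\quad\operatorname{ldet}(\gamma\,C\circ Y+\operatorname{Diag}(\mathbf e-x))-t\log\gamma.$$
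The constraints are $\mathbf e^{\mathsf T}x=t$ and $0\le x\le\mathbf e$, and for BQP also $Y\mathbf e=tx$, $\operatorname{diag}(Y)=x$ and $Y\succeq xx^{\mathsf T}$.

**Theorem 18.** *For each $\alpha\in(0,1/2]$, there is an $\eta>0$ with the following property. Consider a pure instance D-Opt$(A,0,s)$ with $\alpha\le s/n\le1-\alpha$ and $m\le\eta n$. Suppose that all diagonal entries of $A(A^{\mathsf T}A)^{-1}A^{\mathsf T}$ are at most $(1+\eta)m/n$. Then, at every node of depth at most $\eta n/(2m)$, the $\mathcal M$-induced spectral, diagonal, factorization, linx and BQP bounds all exceed the optimal value by at least $\eta m$, for every choice of $\gamma$. So B&B with the best of these five bounds needs at least $2^{\lfloor\eta n/(2m)\rfloor}$ nodes, for every branching rule.*

*Proof.* Implied constants depend only on $\alpha$, and $\eta$ is small. After a linear change of coordinates, $A^{\mathsf T}A=I$, and every row has squared norm at most $(1+\eta)m/n$. By the arithmetic-geometric mean inequality, the optimal value is at most $m\log((1+\eta)s/n)$.

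Consider a node of the stated depth, with $p$ free variables. The rows fixed to zero have total squared norm at most $\eta$. So the information matrix $\bar M$ of all other rows satisfies $\bar M\succeq(1-\eta)I$.

Under $\mathcal M$, the subproblem becomes MESP$(I-H,t)$ plus the constant $\operatorname{ldet}\bar M\ge-O(\eta m)$. Here
$$0\preceq H\preceq I,\qquad\operatorname{rank}(H)\le m\le p-t,\qquad H_{ii}=O(\eta),\qquad\kappa:=t/p=1-s/n+O(\eta).$$
The optimal value of the original instance is at most $m\log(1-\kappa)+O(\eta m)$. It therefore suffices to show that each of the five bounds for MESP$(I-H,t)$ is at least
$$m\big(\log(1-\kappa)+\kappa^2/2-O(\eta)\big).\tag{12}$$

*Spectral, diagonal and factorization.* The spectral bound is 0. The diagonal bound is at least $\kappa\sum_i\log(1-H_{ii})\ge-\kappa m-O(\eta m)$. For the factorization bound, take $x=\kappa\mathbf e$. Since $\operatorname{Tr}(I-H)\ge p-m\ge t$, the index in its definition is 0, and the value is at least $t\log(1-m/p)=-\kappa m-O(\eta m)$. All three are at least (12), because $-\kappa\ge\log(1-\kappa)+\kappa^2/2$.

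*The scaling parameter.* Put $u:=\log\gamma$ and $v:=\gamma\kappa+1-\kappa$. The function $\log v-\kappa u$ is convex in $u$. It vanishes together with its derivative at $u=0$, and its second derivative is $\Omega(1)$ on $[-1,1]$. So it is $\Omega(\min\{u^2,|u|\})$, and
$$p(\log v-\kappa u)-O(m|u|)\ge-O(m^2/p)\ge-O(\eta m).\tag{13}$$

*linx.* Take $x=\kappa\mathbf e$. The matrix in the objective has at least $p-m$ eigenvalues equal to $v$, and the others are at least $1-\kappa$. As $\log v\le|u|$, inequality (13) shows that the value is at least $\frac m2\log(1-\kappa)-O(\eta m)$. This is at least (12).

*BQP.* Take $x=\kappa\mathbf e$ and $Y=\kappa_2\mathbf e\mathbf e^{\mathsf T}+(\kappa-\kappa_2)I$, where $\kappa_2:=t(t-1)/(p(p-1))$. This point is feasible, because it is the average of the integer solutions. Let $\bar H$ be the diagonal part of $H$. The matrix in the objective is
$$v\,(I-aH-b\bar H),\qquad a:=\gamma\kappa_2/v\le\kappa,\qquad b:=\gamma(\kappa-\kappa_2)/v\le1.$$
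We have $\operatorname{ldet}(I-b\bar H)\ge-bm-O(\eta m)$. The matrix $(I-b\bar H)^{-1/2}H(I-b\bar H)^{-1/2}$ has rank at most $m$ and norm at most $1+O(\eta)$. Hence
$$\operatorname{ldet}(I-aH-b\bar H)\ge m\big(\log(1-a)-b-O(\eta)\big).$$
Now $a=\kappa^2+O(\eta+|u|)$ and $b=\kappa-\kappa^2+O(\eta+|u|)$. By (13), the value is at least
$$m\big(\log(1-\kappa^2)-\kappa+\kappa^2-O(\eta)\big).$$
This is at least (12), because $\log(1+\kappa)\ge\kappa-\kappa^2/2$. $\square$

**Remark 19.** Fix $m$, let $s=n/2$, and let $A$ have orthonormal columns and rows of equal length, as in a normalized orthogonal two-level design. Rescale the rows with $\theta$ uniform on $[-\sigma,\sigma]^n$, where $\sigma$ is fixed and $e^{2\sigma}\le1+\eta$. For large $n$, Theorem 18 applies to every outcome, so the five bounds together need $2^{\Omega(n)}$ nodes and have root gap $\Omega(1)$. By Theorem 13, NLP-Id needs $O(n)$ nodes in expectation and has expected root gap $O(n^{-2})$. So the advantage of NLP-Id at large $\mu_{\max}$ that is seen in the experiments of [21] can be exponential in tree size.
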